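# How Much Can Learning Add to Feedback? Tracking Limits of Sampled, Gain-Limited Control for Lagrangian Systems with Slowly Drifting Gaussian-Kernel Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes (GPs) are often used to learn the acceleration error that remains after inverse dynamics control of a Lagrangian system. We determine how far such learning can reduce the worst-case ultimate tracking error. The uncertainty lies in a ball of the function space of the squared exponential kernel, its relative inertia error is below one, and it drifts at a rate of at most $\nu>0$. A disturbance of size at most $\sigma\ge0$ may also act. The controller is deterministic, learns at a fixed sampling rate, and has feedback gain at most $K$ between updates. For $\nu+\sigma\le1$ and all $K$ above a constant, the optimal ultimate bound is $e^{O(J)}/(K\sqrt{J!})$, where $J$ is the least positive integer with $(K\sqrt{J!})^J\ge1/(\nu+\sigma)$. At fixed gain, this equals $\exp(-(\frac12+o(1))\sqrt{S\ln S})$ as $S=\ln\frac1{\nu+\sigma}\to\infty$, which decays more slowly than every power of $\nu+\sigma$. The lower bound allows exact measurements, unlimited memory, and full preview. The upper bound is attained by a probing controller with a polylogarithmic data window. If the controller must also track asymptotically whenever the nominal model is correct, then the optimal bound is of order $1/K$, however slow the drift, and a fixed PD law attains this order.

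## I. Introduction

Inverse dynamics control turns a fully actuated robot into a set of double integrators, up to an acceleration error caused by the imperfect model [2]. This error can be suppressed by feedback, or it can be learned and cancelled. Since feedback gain is limited in practice, it is important to know how much gain can be replaced by learning.

Helwa, Heins, and Schoellig [1] learn the acceleration error with squared exponential GPs, which are updated periodically from a sliding data window. They ask for four properties: robustness (O1); high accuracy, including exponential convergence when the model is correct (O2); continual adaptation to changes of the plant (O3); and operation through acceleration commands (O4). They prove an ultimate bound of order $\sqrt\epsilon$, where $\epsilon$ is the width of a boundary layer. The gain inside this layer is of order $1/\epsilon$, so the bound is made small by raising the gain. One may hope to do much better. Functions in the kernel's space are entire and can be learned from very few well-placed samples, which suggests an error comparable to the disturbance and the drift rate.

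In this paper, we show that this is impossible under the drift model of Section III, and we find the correct rate. The obstacle is that accurate tracking restricts the data. While the desired trajectory rests, a controller with error $\delta$ observes the plant only in a ball of radius $\delta$. A force proportional to $q^j/\sqrt{j!}$ can then build up unnoticed if $\delta^j$ is below $\zeta=\nu+\sigma$. When the robot next moves, this force causes an error of about $1/(K\sqrt{j!})$. Balancing the two effects suggests the quantities

$$
J=\min\{j\ge1:(K\sqrt{j!})^j\ge1/\zeta\},\qquad r=\frac1{K\sqrt{J!}}. \tag{1}
$$

We prove that, for $\nu>0$, $\zeta\le1$, and $K$ above a constant, the best ultimate bound of a deterministic, sampled controller of gain $K$ lies between $C^{-J}r$ and $C^Jr$. The constant $C$ is independent of $K$, $\nu$, and $\sigma$. We also prove that the nominal convergence required in (O2) removes all but a constant factor of the worst-case benefit of learning.

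Section II discusses earlier work, and Section III formulates the problem. Section IV constructs the controller. Section V proves the lower and upper bounds, Section VI evaluates them in three regimes, and Section VII concludes.

*Notation and Basic Definitions:* We write $\|\cdot\|$ for the Euclidean and induced norms, and $\iota$ for the first coordinate vector of $\mathbb R^N$. For $x=(q,\dot q)\in\mathbb R^{2N}$, let

$$
k(x,x')=e^{-\|\Lambda(x-x')\|^2/2},\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_{2N}),\quad\lambda_i\ge0,\quad\lambda_1>0,
$$

and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Every $f\in\mathcal H$ is bounded by $\|f\|_{\mathcal H}$ and has Lipschitz constant at most $\|\Lambda\|\|f\|_{\mathcal H}$. The functions

$$
\varphi_j(x)=\frac{(\lambda_1q_1)^j}{\sqrt{j!}}e^{-\|\Lambda x\|^2/2},\qquad j\ge0,
$$

are orthonormal in $\mathcal H$ [3]. For a unit vector $v$, differentiating $k$ along $v$, $j$ times in each argument, gives $\|\Lambda v\|^{2j}(2j-1)!!$ on the diagonal. Hence

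$$
|\partial_v^jf(x)|\le(\sqrt2\|\Lambda\|)^j\sqrt{j!}\,\|f\|_{\mathcal H}. \tag{2}
$$

## II. Related Work

Ultimate bounds for GP-based control of Lagrangian systems are given in [1], [4]. Event-triggered learning achieves asymptotic tracking when the data are noise-free and the model can be updated at any time [5]. Episodic learning achieves arbitrary accuracy for a time-invariant plant [6]. The effect of delayed model updates is bounded in [7], [8]. For dynamics that drift in an RKHS, Iten et al. [9] combine sliding windows with variance-driven exploration and bound the episodic dynamic regret. These are the closest results for our model class, and they are upper bounds for particular controllers.

The conflict between regulation and identification goes back to dual control [10]. It underlies bursting in adaptive systems [11] and the lower bounds for online linear quadratic control [12]. Limits of identification under slow variation are studied in [13], and limits of feedback under nonparametric uncertainty in [14]. Recently, Ho [15] found the exact minimax peak for a scalar linear system with a constant unknown pole, where passive learning is optimal.

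Our results go beyond these works in three respects. First, to our knowledge, they give the first matching upper and lower bounds on the ultimate error for sampled, gain-limited tracking with drifting squared exponential uncertainty. Second, the bounds are uniform in the gain, the drift rate, and the disturbance. Third, they quantify the cost of requiring nominal convergence.

Several of our tools are known. Indistinguishable plants are the standard device for lower bounds. Lemma IV.1 is an information-gain argument in the manner of [16], [17], with the low-rank splitting of [18]. Lemma V.2 is an elementary form of stable analytic extrapolation [19], [20]. Kernels that are affine in the input appear in [21], and variance-based sample selection in [5]. The new step is to close the loop between extrapolation and tracking: the radius of the region that supplies the data is itself the error being minimized.

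## III. Problem Statement

Consider $M(q)\ddot q+n(q,\dot q)=u$ with $q\in\mathbb R^N$, where $n$ includes unstructured forces. The inner loop $u=\hat Ma+\hat n$, with commanded acceleration $a$, gives $\ddot q=a+h+\Delta a$, where $h=M^{-1}(\hat n-n)$ and $\Delta=M^{-1}\hat M-I$. Allowing drift and a disturbance, we study

$$
\ddot q=a+\eta_t(x,a)+w(t),\qquad\eta_t(x,a)=h_t(x)+\Delta_t(x)a. \tag{3}
$$

Let $\|\eta\|_{\mathcal H}^2$ be the sum of the squared RKHS norms of the entries of $h$ and $\Delta$. For $B>0$ and $0\le\alpha<1$, define

$$
\mathcal U=\{\eta:\|\eta\|_{\mathcal H}\le B,\ \sup\nolimits_x\|\Delta(x)\|\le\alpha\}.
$$

**Assumption III.1.** For all $t,t'\ge0$, we have $\eta_t\in\mathcal U$ and $\|\eta_t-\eta_{t'}\|_{\mathcal H}\le\nu|t-t'|$. The disturbance is continuous, with $\|w(t)\|\le\sigma$.

**Assumption III.2.** The desired trajectory is smooth, with $\|q_d\|,\|\dot q_d\|,\|\ddot q_d\|\le R$ for a given $R>0$. The error $e=x-x_d$, where $x_d=(q_d,\dot q_d)$, satisfies $\|e(0)\|\le1$.

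Plants, trajectories, and initial errors satisfying these assumptions are called *admissible*. The RKHS bound and the condition $\alpha<1$ follow [1]. The theorem in [1] concerns a fixed plant, and the drift bound is our formalization of (O3). We also keep the affine dependence on $a$ explicit. A squared exponential kernel in $a$ cannot represent it, because the functions in that kernel's RKHS are analytic and vanish as $\|a\|\to\infty$.

Fix a sampling period $T>0$, and let $t_i=iT$ and $I_i=[t_i,t_{i+1}]$. A *controller of gain $K$* selects at each $t_i$ a continuous law $\pi_i:I_i\times\mathbb R^{2N}\to\mathbb R^N$ that is $K$-Lipschitz in $x$. It applies $a=\pi_i(t,x)$ until $t_{i+1}$. The selection may be any deterministic function of the entire desired trajectory, of $x(t_i)$, and of the exact record of $(x,a,\ddot q)$ on $[0,t_i)$. The closed loop is locally Lipschitz with linear growth on each interval, so its solution exists and is unique.

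The *uniform ultimate bound* of a controller is

$$
U=\lim_{\tau\to\infty}\ \sup\ \sup_{t\ge\tau}\|e(t)\|,
$$

where the first supremum is over all admissible plants, trajectories, and initial errors. Let $E(K,\nu,\sigma)$ be the infimum of $U$ over controllers of gain $K$. A controller is *nominally exact* if $e(t)\to0$ whenever $\eta\equiv0$ and $w\equiv0$. The controller of [1] is nominally exact, and, in the notation of that paper, its gain is at most $\|[K_P\ K_D]\|+\bar\rho\|P\|/\epsilon$.

We address two questions:

- **(Q1)** *Best accuracy:* How does $E$ depend on $K$, $\nu$, and $\sigma$?
- **(Q2)** *Cost of nominal exactness:* What is the best bound among nominally exact controllers?

We call $(N,\Lambda,B,\alpha,R,T)$ the *fixed data*. Throughout, $\zeta=\nu+\sigma\in(0,1]$, $S=\ln(1/\zeta)$, and $K\ge1$. The letter $C$ denotes constants that are at least one, depend only on the fixed data, and may change between occurrences.

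## IV. Methodology

We now construct the controller for the upper bound. It uses $K$, $\zeta$, and the fixed data. Let $\kappa=K/2$. If $J\le4$, we use the fixed PD law

$$
a=\ddot q_d-\kappa(\dot q-\dot q_d)-\kappa(q-q_d). \tag{4}
$$

If $J\ge5$, which implies $S\ge1$, we learn a model and keep it current by probing with amplitude of order $r$.

Write $z=(x,a)$ and $\bar k(z,z')=k(x,x')(1+a^Ta')$. The RKHS of $\bar k$ consists of the functions $f_0(x)+\sum_lf_l(x)a_l$, with squared norm $\sum_{l\ge0}\|f_l\|_{\mathcal H}^2$. This agrees with the norm in Section III. For a list $D$ of inputs with Gram matrix $\mathbf K_D$, the GP posterior standard deviation $s_D$ is given by

$$
s_D(z)^2=\bar k(z,z)-\mathbf k_D(z)^T(\mathbf K_D+\zeta^2I)^{-1}\mathbf k_D(z),
$$

where $\mathbf k_D(z)=(\bar k(z,z'))_{z'\in D}$. We use only its deterministic properties.

**Lemma IV.1.** *Let $S\ge1$, and let $\mathcal Z\subset\mathbb R^{3N}$ be a ball determined by the fixed data.*

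*(a) For every vector function $F$ with components in the RKHS of $\bar k$,*

$$
\|F(z)\|\le s_D(z)\Big(\|F\|_{\mathcal H}^2+\zeta^{-2}\sum_{z'\in D}\|F(z')\|^2\Big)^{1/2}.
$$

*(b) The function $s_D$ is $C$-Lipschitz on $\mathcal Z$, and it does not increase when points are added to $D$.*

*(c) If $z_1,\dots,z_\ell\in\mathcal Z$ satisfy $s_{(z_1,\dots,z_{l-1})}(z_l)>\zeta$ for every $l$, then $\ell\le C_0S^{2N+1}$, where $C_0$ depends only on the fixed data.*

*Proof.* Let $\Phi(z)=\bar k(z,\cdot)$ and $Q=I+\zeta^{-2}\sum_{z'\in D}\Phi(z')\otimes\Phi(z')$. The matrix inversion lemma gives $s_D(z)=\|Q^{-1/2}\Phi(z)\|$. Part (a) follows by applying the Cauchy–Schwarz inequality to each component. Part (b) follows because $Q\succeq I$, $Q$ increases with $D$, and $\Phi$ is Lipschitz on $\mathcal Z$.

For (c), let $\mathbf K$ be the Gram matrix of the $\ell$ points. Successive Schur complements give

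$$
\det(I+\zeta^{-2}\mathbf K)=\prod_l\big(1+\zeta^{-2}s_{(z_1,\dots,z_{l-1})}(z_l)^2\big)\ge2^\ell.
$$

Expand the factor $\exp((\Lambda x)^T\Lambda x')$ of $k$ in its power series, and separate the terms of order less than $j$. This gives $\mathbf K=\mathbf K'+\mathbf K''$, where both matrices are positive semidefinite and $\operatorname{rank}\mathbf K'\le\varrho:=(N+1)j^{2N}$. With $y=\|\Lambda x\|^2$, each diagonal entry of $\mathbf K''$ is

$$
(1+\|a\|^2)e^{-y}\sum_{l\ge j}\frac{y^l}{l!}\le(1+\|a\|^2)e^y2^{-j}.
$$

This is at most $\zeta^2/4$ on $\mathcal Z$ for some $j\le CS$. Concavity of $\ln\det$ and Jensen's inequality now give

$$
\ell\ln2\le\ln\det(I+\zeta^{-2}\mathbf K')+\zeta^{-2}\operatorname{tr}\mathbf K''\le\varrho\ln\Big(1+\frac{C\ell}{\varrho\zeta^2}\Big)+\frac\ell4.
$$

Thus $X=\ell/\varrho$ satisfies $(\ln2-\frac14)X\le2S+\ln(1+CX)$. It follows that $X\le CS$. ∎

We apply the lemma to the ball $\mathcal Z$ found in Step 1 of the proof of Theorem V.4, which does not depend on the window length. Set

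$$
\Gamma=\lceil C_0S^{2N+1}\rceil,\qquad L=\lceil2S/T\rceil,\qquad m=(\Gamma+1)(L+1)\le CS^{2N+2}.
$$

Signals on $I_i$ are extended to its right endpoint by their left limits. Samples with negative indices are omitted, and ties are broken by a fixed rule. The controller has three parts.

***(i) Sliding-Window Model:*** Let $s_i=s_D$ for $D=(z_{i-m},\dots,z_{i-1})$. From the interval $I_i$, we keep one sample,

$$
z_i=(x(t),a(t)),\qquad y_i=\ddot q(t)-a(t),
$$

taken at a time $t\in I_i$ that maximizes $s_i(x(t),a(t))$. The model used on $I_i$ is

$$
\hat\eta_i\in\arg\min_{\eta\in\mathcal U}\sum_{l=i-2m}^{i-1}\|\eta(z_l)-y_l\|^2. \tag{5}
$$

A minimizer exists because $\mathcal U$ is weakly compact and evaluations are weakly continuous. According to this model, the command that produces an acceleration $b$ is

$$
A_i(x,b)=(I+\hat\Delta_i(x))^{-1}(b-\hat h_i(x)).
$$

***(ii) Probing Signal:*** Let $V$ be the set of $v=(v',v'')\in\mathbb R^{2N}\times\mathbb R^N$ with $\|v'\|\le r$ and $\|v''\|\le r$. Define

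$$
Z_i(v)=\big(x,\ A_i(x,\ddot q_d(t_{i+1})+v'')\big),\qquad\text{where }x=x_d(t_{i+1})+v'.
$$

At $t_i$, choose $v_i\in V$ to maximize $s_i(Z_i(v))$. On $I_i$, let $p$ be the polynomial of degree at most five for which $(p,\dot p,\ddot p)$ equals $v_{i-1}$ at $t_i$ and $v_i$ at $t_{i+1}$, with $v_{-1}=0$. Then $p$ is twice continuously differentiable, and $\|p\|,\|\dot p\|,\|\ddot p\|\le Cr$.

***(iii) Outer-Loop Controller:*** With $\xi=q-q_d-p$, we apply

$$
a=a_f-\kappa(\dot\xi+\xi),\qquad a_f=A_i(x,\ddot q_d+\ddot p). \tag{6}
$$

Since $\hat\eta_i\in\mathcal U$ and $r\le1$, the term $a_f$ is bounded by $C$ and is $C$-Lipschitz in $x$. The gain of (6) is therefore at most $C+K/\sqrt2$. We fix $K_0$, depending only on the fixed data, such that $K\ge K_0$ implies both $C+K/\sqrt2\le K$ and $\kappa(1-\alpha)\ge7$.

Substituting (6) into (3) gives two equivalent forms of the error dynamics:

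$$
\ddot\xi=-\kappa(I+\Delta_t(x))(\dot\xi+\xi)+(\eta_t-\hat\eta_i)(x,a_f)+w, \tag{7}
$$

$$
\ddot\xi=-\kappa(I+\hat\Delta_i(x))(\dot\xi+\xi)+(\eta_t-\hat\eta_i)(x,a)+w. \tag{8}
$$

The PD law (4) is the special case $\hat\eta_i=0$, $p=0$.

## V. Theoretical Guarantees

We need three lemmas. The first controls the error dynamics through

$$
W=\kappa\max\{2\|\dot\xi+\xi\|,\|\xi\|\}.
$$

Note that $\|(\xi,\dot\xi)\|\le5W/K$ and $\|a-a_f\|\le W/2$.

**Lemma V.1.** *Let $K\ge K_0$. Suppose that $\ddot\xi=-\kappa G(t)(\dot\xi+\xi)+d(t)$ on $[\tau,t]$, where $G$ and $d$ are piecewise continuous, $\|G-I\|\le\alpha$, and $\|d\|\le\bar d$. Then*

$$
W(t)\le\max\{e^{-(t-\tau)/2}W(\tau),\ 4\bar d/(1-\alpha)\}.
$$

*Proof.* Put $\omega=\dot\xi+\xi$ and $\mu=\kappa(1-\alpha)\ge7$. The upper right derivatives satisfy

$$
D^+\|\xi\|\le-\|\xi\|+\|\omega\|,\qquad D^+\|\omega\|\le-(\mu-1)\|\omega\|+\|\xi\|+\bar d.
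$$

If $\kappa\|\xi\|=W$, then $D^+(\kappa\|\xi\|)\le-W/2$. If $2\kappa\|\omega\|=W$, then $D^+(2\kappa\|\omega\|)\le-(\mu-3)W+2\kappa\bar d$. Since $\mu-\frac72\ge\frac\mu2$, this is at most $-W/2$ whenever $W\ge4\bar d/(1-\alpha)$. Hence $D^+W\le-W/2$ above that level. ∎

The second lemma transfers accuracy from a small ball to the whole workspace.

**Lemma V.2.** *Let $f\in\mathcal H$ satisfy $|f|\le\mu$ on the closed ball of radius $r\in(0,1]$ around $x_0$. If $\|x-x_0\|\le R_0$, then for every $j\ge1$,*

$$
|f(x)|\le C^j\big(\mu r^{1-j}+\|f\|_{\mathcal H}/\sqrt{j!}\big),
$$

*where $C$ depends only on $R_0$ and $\Lambda$.*

*Proof.* Restrict $f$ to a ray from $x_0$ through $x$, and interpolate it at the distances $lr/j$, $l=0,\dots,j-1$. By Lagrange's formula, the absolute value of the interpolant at $x$ is at most

$$
\mu\sum_{l=0}^{j-1}\frac{((R_0+1)j/r)^{j-1}}{l!\,(j-1-l)!}=\mu\frac{(2(R_0+1)j/r)^{j-1}}{(j-1)!}\le\mu e^j\Big(\frac{2(R_0+1)}r\Big)^{j-1}.
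$$

By (2), the interpolation remainder is at most $(\sqrt2\|\Lambda\|(R_0+1))^j\|f\|_{\mathcal H}/\sqrt{j!}$. ∎

The third lemma constructs the difficult plants. Fix a smooth function $\psi$ supported in $[0,T]$, with $|\psi|,|\dot\psi|,|\ddot\psi|\le R$ and with $\psi\ge2\psi_0$ on $[T/3,2T/3]$ for some $\psi_0\in(0,1]$. For $\nu>0$, let $T_r\ge2B/\nu$ be a multiple of $T$. Let $q_d^*$ be periodic with period $2T_r+T$, and equal to $\psi(t-T_r)\iota$ on its first cycle. Each cycle thus consists of a rest, a move lasting one sampling interval, and another rest.

Put

$$
g_0=e^{-\|\Lambda\|^2(2R+1)^2/2},\qquad c_1=\min\Big\{1,\frac{Bg_0T}{12(1+T)}\Big\}.
$$

Fix $c>0$, depending only on the fixed data, and define $\delta_j$, by

$$
c<\min\Big\{\frac{g_0\psi_0}6,\ c_1\lambda_1\psi_0,\ \frac1{\lambda_1},\ \frac1{4B\lambda_1}\Big\},\qquad\delta_j=\frac{c^j}{K\sqrt{j!}}. \tag{9}
$$

In particular, $\delta_j\le c<1$.

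**Lemma V.3.** *Let $\nu>0$, let $j\ge2$ be even, and let $0<\delta\le\delta_j$ satisfy $B(\lambda_1\delta)^j\le\zeta/4$. Consider a controller of gain $K$ tracking $q_d^*$. Suppose that an admissible plant is specified up to the start $\tau$ of a cycle, with $\eta_\tau=0$ and $w(\tau)=0$. Suppose also that continuing with $\eta=0$ and $w=0$ gives $\|e\|\le\delta$ on $[\tau,\tau+T_r]$. Then there is an admissible continuation over the cycle, ending with $\eta=0$ and $w=0$, for which $\|e\|>\delta_j$ at some time during the move.*

*Proof.* Let $x^0$ be the trajectory under the zero continuation, and put $\tau'=\tau+T_r$. Define

$$
\bar x(t)=x^0(\min\{t,\tau'\}),\qquad\gamma(t)=\frac{(\lambda_1\bar q_1(t))^j}{\sqrt{j!}}.
$$

During the first rest, $x_d=0$, so both $|q_1^0|$ and $|\dot q_1^0|$ are at most $\delta$. Hence

$$
0\le\gamma\le\frac{(\lambda_1\delta)^j}{\sqrt{j!}}\le1,\qquad|\dot\gamma|\le\frac{j(\lambda_1\delta)^j}{\sqrt{j!}}\le2(\lambda_1\delta)^j\quad\text{a.e.}
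$$

Let $\theta(t)$ rise linearly from $0$ to $B/2$ during the first rest, stay constant during the move, and return linearly to $0$ during the second rest. We define two continuations, both with $\Delta=0$:

$$
\begin{array}{lll}
h_t^\pm=\pm\theta(t)(\varphi_j-\gamma(t)\varphi_0)\iota,&w^\pm=0,&\text{if }\nu\ge\sigma,\\[2pt]
h_t^\pm=\pm\theta(t)\varphi_j\iota,&w^\pm=\mp\theta(t)\gamma(t)\varphi_0(\bar x(t))\iota,&\text{if }\nu<\sigma.
\end{array}
$$

Their RKHS norms are at most $B$. In the first case, the drift rate is at most $B/T_r+B(\lambda_1\delta)^j\le\nu/2+\zeta/4\le\nu$. In the second case, it is at most $\nu/4$, and $\|w^\pm\|\le\zeta/8\le\sigma$. Thus, both continuations are admissible.

Up to $\tau'$, we have $\varphi_j(x^0)=\gamma\varphi_0(x^0)$, and so $h_t^\pm(x^0(t))+w^\pm(t)=0$. By uniqueness of solutions and induction over the sampling intervals, both plants produce the trajectory $x^0$ and the same record up to $\tau'$. The controller therefore selects the same law for the move in both cases.

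Suppose that both trajectories $x^\pm$ stay within $\delta_j$ of $x_d$ during the move. Their commands then differ by at most $2K\delta_j$. Let $Y=(\lambda_1\psi_0)^j/\sqrt{j!}$. Since $j$ is even, $\varphi_j\ge0$ everywhere. On the middle third of the move, $q_1^\pm\ge\psi_0$ and $\|x^\pm\|\le2R+1$, so $\varphi_j(x^\pm)\ge g_0Y$. Moreover, (9) gives $\gamma\le g_0Y/6$.

We integrate the first component of $\ddot q^+-\ddot q^-$ over the move. The two velocities agree at its start, and $\varphi_0\le1$, so

$$
2\delta_j+2KT\delta_j\ge\frac B2\int_{\tau'}^{\tau'+T}\big(\varphi_j(x^+)+\varphi_j(x^-)-2\gamma\big)\,dt\ge\frac{Bg_0YT}6.
$$

Since $K\ge1$, this implies $c^j\ge c_1(\lambda_1\psi_0)^j\ge(c_1\lambda_1\psi_0)^j$, which contradicts (9). ∎

We can now answer (Q1).

**Theorem V.4.** *Consider (3) under Assumptions III.1 and III.2, with $\nu>0$, $\sigma\ge0$, and $\zeta=\nu+\sigma\le1$. Let $J$ and $r$ be given by (1).*

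*(a) For every controller of gain $K\ge1$, there is a single admissible plant for which tracking $q_d^*$ from $e(0)=0$ gives $\limsup_{t\to\infty}\|e(t)\|\ge C^{-J}r$.*

*(b) For $K\ge K_0$, the controller of Section IV has gain at most $K$, uses a window of at most $CS^{2N+2}$ samples, and satisfies $U\le C^Jr$.*

*Consequently, for $K\ge K_0$,*

$$
\frac{C^{-J}}{K\sqrt{J!}}\le E(K,\nu,\sigma)\le\frac{C^J}{K\sqrt{J!}}.
$$

*Proof of (a).* Let $j$ be the even member of $\{J,J+1\}$. By (1) and (9),

$$
B(\lambda_1\delta_j)^j\le B(\lambda_1c)^j(K\sqrt{j!})^{-j}\le\zeta/4.
$$

We construct the plant one cycle at a time, starting from $\eta_0=0$ and $w(0)=0$. If the zero continuation gives an error larger than $\delta_j$ during the first rest, we use it for that cycle. Otherwise, we use Lemma V.3 with $\delta=\delta_j$. The resulting plant is admissible, and the error exceeds $\delta_j\ge(c^2/2)^Jr$ in every cycle.

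*Proof of (b).* For the PD law, (7) and Lemma V.1 give $U\le C/K$. This settles $J\le4$. For $J\ge5$, we proceed in five steps. Steps 1–4 use only $0<r\le1$ and $S\ge1$, and they also hold for $\nu=0$.

*Step 1: Boundedness.* The forcing term in (7) is bounded by $C$, for any models in $\mathcal U$ and any probes in $V$. Also, $W(0)\le CK$. Lemma V.1 gives $W(t)\le C$ for $t\ge t_*:=2\ln K$. Hence there is a ball $\mathcal Z$, centered at the origin and determined by the fixed data, that contains $z(t)=(x(t),a(t))$ for $t\ge t_*$ and all the points $Z_i(v)$.

*Step 2: The variance bounds the model error.* Suppose that $t_{i-2m}\ge t_*$ and $t\in I_i$. Every sample in (5) satisfies

$$
\|\eta_t(z_l)-y_l\|\le\sigma+C\nu(2m+1)T\le Cm\zeta.
$$

Since $\eta_t$ is feasible in (5),

$$
\sum_{l=i-2m}^{i-1}\|(\eta_t-\hat\eta_i)(z_l)\|^2\le4\sum_{l=i-2m}^{i-1}\|\eta_t(z_l)-y_l\|^2\le Cm^3\zeta^2.
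$$

For $i-m\le l\le i$, the points defining $s_l$ are among these samples. As $\|\eta_t-\hat\eta_i\|_{\mathcal H}\le2B$, Lemma IV.1(a) gives

$$
\|(\eta_t-\hat\eta_i)(z)\|\le Cm^{3/2}s_l(z)\qquad\text{for all }z\text{ and all }i-m\le l\le i. \tag{10}
$$

*Step 3: Every window certifies a ball.* Now suppose that $t_{i-3m}\ge t_*$, so that Step 2 applies on each of $I_{i-m},\dots,I_i$. Call an index $l\in\{i-m,\dots,i-1\}$ *quiet* if $s_l(z_l)\le\zeta$. The data defining $s_l$ include all earlier samples from this range. By Lemma IV.1(b) and (c), at most $\Gamma$ of the indices are not quiet. Since $m=(\Gamma+1)(L+1)$, there is a run of $L$ consecutive quiet indices. Let $l$ be the last index of the run.

For every index $l'$ in the run, the sampling rule gives $s_{l'}(z(t))\le\zeta$ throughout $I_{l'}$. By (10), applied on $I_{l'}$, the forcing term in (8) is at most $Cm^{3/2}\zeta$ during the run. Since $e^{-LT/2}\le\zeta$, Lemma V.1 yields $W(t_{l+1})\le Cm^{3/2}\zeta$. The definitions of $p$ and of (6) then show that the probe nearly reaches its target:

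$$
\|z(t_{l+1}^-)-Z_l(v_l)\|\le CW(t_{l+1})\le Cm^{3/2}\zeta.
$$

We have $s_l(z(t_{l+1}^-))\le\zeta$, and $v_l$ maximizes $s_l(Z_l(\cdot))$. Lemma IV.1(b) therefore gives $s_l(Z_l(v))\le Cm^{3/2}\zeta$ for every $v\in V$. Fix $t\in I_i$ and put $F=\eta_t-\hat\eta_i$. By (10),

$$
\|F(Z_l(v))\|\le Cm^3\zeta\qquad\text{for all }v\in V. \tag{11}
$$

*Step 4: Extrapolation.* Fix $x$ within distance $r$ of $x_d(t_{l+1})$. Since $\|I+\hat\Delta_l(x)\|\le2$, the commands in (11) cover the ball of radius $r/2$ around $A_l(x,\ddot q_d(t_{l+1}))$. The function $F$ is affine in $a$. Hence $\|F(x,a)\|\le Cm^3\zeta/r$ for all such $x$ and all $a$ whose norm is at most the radius of $\mathcal Z$. For each such $a$, the components of $F(\cdot,a)$ have norm at most $C$ in $\mathcal H$. Lemma V.2 gives

$$
\sup_{z\in\mathcal Z}\|(\eta_t-\hat\eta_i)(z)\|\le C^j\Big(m^3\zeta r^{-j}+\frac1{\sqrt{j!}}\Big)\qquad\text{for every }j\ge1. \tag{12}
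$$

*Step 5: Balancing the terms.* The minimality of $J$ and the inequality $J^J\le e^JJ!$ imply, whenever $J\ge2$,

$$
r^J\le\zeta<(r\sqrt J)^{J-1}\le e^{J/2}r^{J-2}. \tag{13}
$$

In particular, $S\le J\ln(1/r)$, and so $m^3\le C(J\ln(1/r))^{6N+6}\le C^J/r$. We take $j=J-4$ in (12). Then

$$
m^3\zeta r^{-j}\le C^Jr\le\frac{C^J}{\sqrt{J!}},\qquad\frac1{\sqrt{j!}}\le\frac{J^2}{\sqrt{J!}}.
$$

Also, $\sigma\le e^{J/2}r$ by (13). The forcing term in (8) is thus at most $C^J/\sqrt{J!}$ for all $t\ge t_*+(3m+1)T$. After a further time $\ln J!$, Lemma V.1 gives $W\le C^J/\sqrt{J!}$. From then on,

$$
\|e\|\le5W/K+\|(p,\dot p)\|\le C^Jr.
$$

The waiting time does not depend on the plant, the desired trajectory, or the initial error. ∎

The same construction answers (Q2).

**Theorem V.5.** *Suppose that Assumptions III.1 and III.2 hold, with $\nu>0$ and $\nu+\sigma\le1$. Every nominally exact controller of gain $K\ge1$ has $U\ge1/(CK)$. For $K\ge K_0$, the PD law (4) is nominally exact, with exponential convergence, and has $U\le C/K$.*

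*Proof.* Choose $\delta\in(0,\delta_2]$ with $B(\lambda_1\delta)^2\le\zeta/4$. On the nominal plant, the error in tracking $q_d^*$ is eventually at most $\delta$. Lemma V.3 with $j=2$ therefore applies to every sufficiently late cycle. Errors larger than $\delta_2=c^2/(\sqrt2K)$ can thus occur arbitrarily late, and $U\ge\delta_2$. The claims about (4) follow from (7) and Lemma V.1, with $\bar d=0$ in the nominal case. ∎

**Remark V.1.** For fixed $K_P$, $K_D$, $P$, and $\bar\rho$, Theorem V.5 shows that the controller of [1] has a worst-case ultimate bound of at least a constant times $\epsilon$ as $\epsilon\to0$. No change of its learning module, including cancellation by the GP mean, can improve this order while preserving the gain bound, the sampling period, and nominal exactness.

**Remark V.2.** The plants in the lower bounds have no inertia error. They are unit masses subject to a smooth, slowly varying force field, which is conservative if the kernel depends only on $q_1$. When $\nu\ge\sigma$, they need no disturbance either.

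## VI. Consequences for Controller Design

The first consequence is the best accuracy available at a given gain.

**Corollary VI.1.** *Under the assumptions of Theorem V.4, fix $K\ge K_0$. As $\zeta\to0$ with $\nu>0$,*

$$
E(K,\nu,\sigma)=\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{\ln(1/\zeta)\,\ln\ln(1/\zeta)}\Big).
$$

*Proof.* We have $J\to\infty$. Evaluating the condition in (1) at $J-1$ and $J$, Stirling's formula gives $S\sim\frac12J^2\ln J$. Hence $\ln S\sim2\ln J$. By Theorem V.4, $\ln(1/E)\sim\frac12J\ln J\sim\frac12\sqrt{S\ln S}$. ∎

Learning can therefore outperform the $1/K$ bound of Theorem V.5 by an unbounded factor. However, once the required accuracy is a power of $\zeta$, it saves at most a constant factor in gain over the PD law.

**Corollary VI.2.** *For every $\beta>0$, there is $c_\beta>0$, depending only on $\beta$ and the fixed data, with the following property. Under the assumptions of Theorem V.4, every controller of gain $K\ge1$ with $U\le\zeta^\beta$ satisfies $U\ge c_\beta/K$.*

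*Proof.* By Theorem V.4(a), it suffices to bound $J$. Suppose that $\beta(J-2)\ge2$. Then (13) gives $C^{-J}r\le\zeta^\beta\le e^{\beta J/2}r^2$. Hence $\sqrt{J!}\le1/r\le(Ce^{\beta/2})^J$, which bounds $J$. ∎

Finally, the assumption $\nu>0$ cannot be dropped.

**Corollary VI.3.** *Suppose that Assumptions III.1 and III.2 hold with $\nu=0$, and fix $K\ge K_0$. Then $E(K,0,\sigma)\le\sigma^{1-o(1)}$ as $\sigma\to0$.*

*Proof.* Run the learning controller with $r=1$ until (12) holds. Then freeze the model, and choose $v_i=0$ from then on. Step 1 remains valid, and so does (12), because the plant is constant. Take the least $j$ with $\sqrt{j!}\ge1/\sigma$. Since $j=o(S)$, the right side of (12) is $\sigma^{1-o(1)}$. The claim follows from (8) and Lemma V.1. ∎

Thus, one calibration suffices for a plant that never changes. Any drift rate $0<\nu\le\sigma$, however small, raises the optimal bound from at most $\sigma^{1-o(1)}$ to the value in Corollary VI.1.

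## VII. Conclusions

For deterministic, sampled controllers of gain $K\ge K_0$ and slowly drifting squared exponential uncertainty, we have shown that learning improves the worst-case ultimate bound $1/K$ of fixed feedback by the factor $\sqrt{J!}\,e^{O(J)}$, and by no more. This factor is bounded when the gain is polynomial in $1/(\nu+\sigma)$, because tight tracking leaves too little information in the data. An unbounded improvement is possible only for controllers that keep deviating from the desired trajectory even when their nominal model is correct.

The results are theoretical, and we report no simulations or experiments. Our constants are not optimized, and the construction ignores computation time and actuator limits. The sharp dependence on the sampling period and the smallest sufficient data window remain open.

## References

[1] M. K. Helwa, A. Heins, and A. P. Schoellig, "Provably robust learning-based approach for high-accuracy tracking control of Lagrangian systems," arXiv:1804.01031, 2018.

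[2] M. W. Spong, S. Hutchinson, and M. Vidyasagar, *Robot Modeling and Control*. Wiley, 2006.

[3] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, 2006.

[4] T. Beckers, D. Kulić, and S. Hirche, "Stable Gaussian process based tracking control of Euler–Lagrange systems," *Automatica*, 2019.

[5] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," *IEEE Trans. Autom. Control*, 2020.

[6] A. Lederer, J. Umlauft, and S. Hirche, "Episodic Gaussian process-based learning control with vanishing tracking errors," arXiv:2307.04415, 2023.

[7] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," arXiv:2305.08169, 2023.

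[8] X. Dai et al., "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[9] K. Iten, B. Lee, C. Li, L. Treven, A. Krause, and B. Sukhija, "Model-based reinforcement learning for control under time-varying dynamics," arXiv:2604.02260, 2026.

[10] A. A. Feldbaum, "Dual control theory I," *Automation and Remote Control*, 1960.

[11] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, 1985.

[12] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[13] G. Zames, L. Lin, and L. Y. Wang, "Fast identification n-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, 1994.

[14] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, 2000.

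[15] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[16] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

[17] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[18] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," *AISTATS*, 2021.

[19] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[20] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," arXiv:1806.09749, 2018.

[21] F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath, "Gaussian process-based min-norm stabilizing controller for control-affine systems with uncertain input effects and dynamics," *American Control Conference*, 2021.
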